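\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\Int}{\mathtt{Int}}
\newcommand{\DualInt}{\mathtt{DualInt}}
\newcommand{\Cl}{\mathtt{Cl}}
\newcommand{\Gthree}{\mathtt{G3}}
\newcommand{\Kt}{\mathtt{Kt}}
\newcommand{\KtSFour}{\mathtt{Kt.S4}}
\newcommand{\Sim}{\mathtt{Sim}}
\newcommand{\Fml}{\mathit{Fml}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Three}{\mathsf{Three}}
\newcommand{\Near}{\mathsf{E}}
\newcommand{\excl}{\mathbin{-\!\!\!<}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fM}{\mathfrak{M}}

\begin{document}
\title{The Lattice of Tense Logics Is an Interval below Every Proper Non-classical Extension of Bi-Intuitionistic Logic}
\author{Claude}
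\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bi-intuitionistic logic $\BiInt$ adds to intuitionistic logic a connective that looks backwards along the Kripke order, and it embeds into tense logic. We prove a converse for axiomatic extensions. Let $L$ be any proper extension of $\BiInt$ that does not prove excluded middle. Then the lattice of all normal tense logics, in any fixed finite number of pairs of modalities, is isomorphic to an interval with top $L$ in the lattice of extensions of $\BiInt$. This fails for the three remaining extensions. If $L$ is finitely axiomatisable, decidable, Kripke complete or tabular, or has the finite model property, then the isomorphism preserves and reflects that property. It follows that every such $L$ has continuum many lower covers valid in exactly the same complete bi-Heyting algebras as $L$. This determines the degree of incompleteness of every extension of $\BiInt$.
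\end{abstract}

\section{Introduction}

Propositional bi-intuitionistic logic ($\BiInt$), due to Rauszer \cite{rauszer}, has the implication $\to$ of intuitionistic logic ($\Int$) and the exclusion $\excl$ of dual intuitionistic logic ($\DualInt$). Implication inspects the successors of a world and exclusion inspects its predecessors. The axiomatic extensions of $\BiInt$ form a lattice $\Ext(\BiInt)$, dual to the lattice of varieties of bi-Heyting algebras. Call an extension \emph{proper} if it differs from $\BiInt$, and \emph{non-classical} if it does not contain $p\vee\neg p$. Only three extensions fail to be both: $\BiInt$, classical logic $\Cl$, and the inconsistent logic $\Fml$.

Tense logic ($\Kt_n$) is classical modal logic with $n$ future modalities and their $n$ past converses, over arbitrary relations. Its normal extensions form a lattice $\Ext(\Kt_n)$.

Buisman and Gor\'e \cite{bg} gave a cut-free sequent calculus for $\BiInt$ and used it to obtain counter-models on finite directed trees. Their main obstacle was the interaction of $\to$ with $\excl$, which they compared to that of future with past. In one direction the comparison is a theorem. The logic $\BiInt$ embeds into $\KtSFour$, and $\Ext(\BiInt)$ is isomorphic to the lattice of extensions of tense Grzegorczyk logic \cite{wolter,bc}. But this looks like a small part of tense logic. There is one relation, it is a partial order, and every variable-free formula is equivalent to $\top$ or $\bot$. How much of tense logic can the interaction really express?

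We show that it expresses all of it, and does so immediately below every proper non-classical extension.

\medskip
\noindent\textbf{Main Theorem.} \emph{Let $n\geq 1$ and $L\in\Ext(\BiInt)$. There is an interval $[L',L]$ of $\Ext(\BiInt)$ isomorphic to $\Ext(\Kt_n)$ if and only if $L$ is proper and non-classical.}
\medskip

This is Theorem~\ref{thm:main}. The isomorphism preserves and reflects each of five standard properties, provided that $L$ has it (Theorem~\ref{thm:transfer}). One consequence is that $\Ext(\BiInt)$ contains a copy of itself with top $L$. Another is that $L$ has continuum many lower covers that no complete algebra distinguishes from it (Theorem~\ref{thm:blok}). Exclusion is essential here: a tabular extension of $\Int$ has only finitely many lower covers \cite{cz}.

Simulating several modalities by fewer goes back to Thomason \cite{thomason74}. Kracht and Wolter \cite{kw} showed that his simulation is an isomorphism onto an interval of monomodal logics, and our transfer theorem is modelled on theirs. That simulation tells the different sorts of worlds apart by variable-free formulae, as do recent encodings in transitive tense logics \cite{ct}. We have no such formulae. Instead we build frames in which \emph{every} valuation that distinguishes three connected points defines the sorts, to any given distance from those points. The ingredients have precedents. Long zigzags were attached to finite frames in the study of splittings \cite{kracht,wolter,dkt}, and graphs with very few quotients were used for symmetric modal logics in \cite{kkms}.

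The degree of incompleteness of a logic is the number of logics with the same frames. Blok \cite{blok} proved that it is $1$ or $2^{\aleph_0}$ for normal modal logics, and Litak \cite{litak} extended this to weaker semantics. Chen \cite{chen} proved the dichotomy in several lattices of tense logics, including $\Ext(\KtSFour)$, also by unfolding a counter-model. A degree computed there may count logics that correspond to no extension of $\BiInt$. Bezhanishvili, Gabelaia and Jibladze \cite{bgj} found an interval of extensions of $\BiInt$ that are incomplete for complete algebras. Theorem~\ref{thm:blok} produces such logics directly below every proper non-classical one. It also determines all degrees of the finite model property in $\Ext(\BiInt)$. For $\Int$ these degrees take every positive countable value \cite{bbm}, while Chernev \cite{chernev} found a dichotomy within one particular variety of bi-Heyting algebras.

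Section~\ref{sec:syntax} fixes notation. Section~\ref{sec:sim} presents the simulating frames and proves that they are rigid. Section~\ref{sec:sound} shows that the simulation is faithful, and Section~\ref{sec:complete} that it fills an interval. Section~\ref{sec:blok} treats incompleteness, and Section~\ref{sec:concl} lists some questions.

\section{Syntax and Semantics}\label{sec:syntax}

Formulae are built from atoms, $\top$ and $\bot$ by $\wedge,\vee,\to,\excl$. We put $\neg\psi:=\psi\to\bot$ and ${\sim}\psi:=\top\excl\psi$. For a subset $Y$ of a poset we write $\up Y$, $\dn Y$ and $-Y$ for its upward closure, downward closure and complement. The upsets form a bi-Heyting algebra with
\begin{equation}\label{eq:ops}
U\to V=-\dn(U\setminus V),\qquad U\excl V=\up(U\setminus V).
\end{equation}

\begin{definition}[Frame]
A frame is a pair $(X,\cA)$, where $X$ is a possibly empty poset and $\cA$ is a subalgebra of its algebra of upsets. Valuations take their values in $\cA$. The frame is differentiated if any two distinct points are separated by a member of $\cA$. It is a Kripke frame if $\cA$ contains every upset.
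\end{definition}

We write $\Log$ for the set of formulae valid in a frame or a class of frames. $\BiInt$ is the logic of all frames. Allowing preorders, as in \cite{bg}, makes no difference, since clusters can be collapsed.

\begin{definition}[Logic]
A logic, or extension of $\BiInt$, is a set of formulae that contains $\BiInt$ and is closed under substitution, modus ponens and the rule $\psi/\neg{\sim}\psi$. The least logic containing $L\cup\Sigma$ is $L\oplus\Sigma$. The logics of the one-point and two-point chains are $\Cl$ and $\Gthree$.
\end{definition}

We use three standard facts.
\begin{enumerate}
\item Logics are exactly the sets of formulae valid in varieties of bi-Heyting algebras \cite{rauszer,wolter}. Hence $\Ext(\BiInt)$ is distributive \cite{jonsson}.
\item Every bi-Heyting algebra is the algebra of a differentiated frame; see \cite[Theorem~2.7]{bgj}. Hence every logic is the logic of such a frame.
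\item Every formula outside $\BiInt$ fails in a finite Kripke frame; see \cite{bg}.
\end{enumerate}

\begin{definition}[Tense logic]
Tense formulae are built from atoms and $\top$ by $\neg$, $\wedge$, $\lozenge_i$ and $\blacklozenge_i$ for $1\le i\le n$. A tense frame is $\fM=(M,\cP)$, where $M=(W,R_1,\dots,R_n)$ and $\cP$ is a Boolean algebra of subsets of $W$ closed under $\lozenge_iQ=R_i^{-1}[Q]$ and $\blacklozenge_iQ=R_i[Q]$. A tense logic is the set of formulae valid in some class of tense frames.
\end{definition}

These are exactly the normal extensions of $\Kt_n$, including the inconsistent one \cite{brv}. In either language, a logic is \emph{Kripke complete}, has the \emph{finite model property}, or is \emph{tabular} if it is the logic of a class of Kripke frames, of a class of finite Kripke frames, or of one finite Kripke frame, respectively.

It will be convenient to write axioms using complements.

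\begin{definition}[Term]
Terms are built from atoms by the Boolean set operations and constants, $\up$ and $\dn$. The depth of a term is its nesting depth of $\up$ and $\dn$. We read formulae as terms using \eqref{eq:ops}, and put $\Near t:=\up t\cup\dn t$.
\end{definition}

\begin{lemma}\label{lem:terms}
The Boolean algebra $\cA^*$ generated by $\cA$ is closed under $\up$ and $\dn$, and its upsets are the members of $\cA$. From terms $t,u$ one can compute a formula $[t\subseteq u]$ that always denotes the largest upset contained in $-t\cup u$.
\end{lemma}
\begin{proof}
Every $Y\in\cA^*$ is a finite union $\bigcup_j(U_j\setminus V_j)$ with $U_j,V_j\in\cA$. Then $\up Y=\bigcup_j(U_j\excl V_j)$ and $-\dn Y=\bigcap_j(U_j\to V_j)$ belong to $\cA$. The same identities rewrite $t\setminus u$ as $\bigcup_j(\psi_j\setminus\chi_j)$ for formulae $\psi_j,\chi_j$. Take $\bigwedge_j(\psi_j\to\chi_j)$. \qed
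\end{proof}

Thus $[t\subseteq u]$ is valid in a frame iff the inclusion holds under every valuation.

Two points are \emph{neighbours} if they are distinct and comparable. Degree, distance, connectedness and components refer to this graph. The ball $B_k(x)$ consists of the points at distance at most $k$ from $x$. So $x\in\Near^kY$ iff $B_k(x)$ meets $Y$. By induction we have \emph{locality}: whether $x$ belongs to a term of depth at most $k$ depends only on the values of its atoms on $B_k(x)$. In particular, a formula is valid in a frame iff it is valid in the restriction to each component.

\begin{definition}[Local closure]
A subset of $X$ is locally admissible if on every ball it agrees with some member of $\cA^*$. The local closure of $(X,\cA)$ is $X$ with its locally admissible upsets.
\end{definition}

\begin{lemma}\label{lem:local}
The locally admissible sets are closed under the Boolean operations, $\up$ and $\dn$. A frame and its local closure have the same logic.
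\end{lemma}
\begin{proof}
The first claim follows from locality. If an upset $U$ agrees with $Y\in\cA^*$ on $B_{k+1}(x)$, then it agrees with $\up Y\in\cA$ on $B_k(x)$. By locality, a formula refuted at $x$ in the local closure is therefore refuted at $x$ in $(X,\cA)$. The converse is trivial. \qed
\end{proof}

The next lemma is known \cite{wolter,dkt}. We include a short proof.

\begin{lemma}\label{lem:G3}
Every logic other than $\Cl$ and $\Fml$ is contained in $\Gthree$.
\end{lemma}
\begin{proof}
The algebras validating $p\vee\neg p$ are Boolean, so such a logic $L$ is non-classical. Hence $L$ has a connected frame $(X,\cA)$ with some $U\in\cA$ for which the downset $D_0=\dn U\setminus U$ is non-empty. Put $I_k=\up D_k$ and $D_{k+1}=\dn I_k$. The sets $D_0\subseteq I_0\subseteq D_1\subseteq\cdots$ eventually contain any given ball. So the upset $H=\bigcup_k(I_k\setminus D_k)$ is locally admissible.

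A point $x\in I_k\setminus D_k$ lies above some $y\in D_k$. Here $y\notin H$, since otherwise $y\in I_j$ for some $j<k$, and so $x\in D_k$. A point outside $H$ lies in $D_0$ or in some $D_{k+1}\setminus I_k$. It is then below a point of $I_0\setminus D_0$ or of $I_k\setminus D_k$, respectively. Thus $\neg H=\emptyset$ and ${\sim}H=X$. So $\{\emptyset,H,X\}$ is a subalgebra isomorphic to the algebra of the two-point chain, and Lemma~\ref{lem:local} applies. \qed
\end{proof}

\begin{lemma}\label{lem:prime}
A connected frame that validates $L_1\cap L_2$ validates $L_1$ or $L_2$.
\end{lemma}
\begin{proof}
Suppose that $\psi\in L_1$ can be refuted at $x$ and $\chi\in L_2$ at $y\in B_k(x)$. Rename their atoms apart. Then $[\Near^k(-\psi)\subseteq\chi]$ fails in the frame. But it is valid in every frame for $L_1$ and in every frame for $L_2$. \qed
\end{proof}

\section{Our Simulation $\Gamma$}\label{sec:sim}

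Fix $n\ge1$ and a formula $\varphi\notin\BiInt$, of depth $r$. We replace each world of a tense frame by a copy of a finite poset $G$ that refutes $\varphi$. Everything defined below depends on $n$ and $\varphi$.

\subsection{The Di-tree $G$}

Following \cite{bg}, we call an oriented tree a \emph{di-tree}, and we order it by reachability. A point is \emph{extreme} if it is minimal or maximal. To \emph{attach a zigzag} of length $\ell$ at an extreme point $x$ is to add a path of $\ell$ new points starting next to $x$, oriented so that $x$ and all the new points are extreme.

Choose a finite connected poset $P$, a valuation $\vartheta_P$ and a point $e_0$ that refutes $\varphi$. We may assume $|P|\ge2$, since a single point can be replaced by a two-point chain with a constant valuation. Put $N=r|P|+1$.

\begin{definition}[The di-tree $G$]\label{def:G}
We construct $G$ in three stages.
\begin{description}
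\item[Trunk.] Let $K$ be the tree of sequences $s=(e_0,(e_1,c_1),\dots,(e_k,c_k))$, where $k\le N$, $c_j\in\{0,1\}$, and $e_j$ is a neighbour of $e_{j-1}$ in $P$. Put $|s|=k$ and $\lab(s)=e_k$. Orient each edge from the smaller label to the larger. The leaves of $K$ are the sequences with $|s|=N$.
\item[Ports.] Attach a zigzag of length $4n$ at one leaf, and cut it into $n$ blocks of four consecutive points. Of the two ends of the $i$-th block, call the minimal one $a_i$ and the maximal one $b_i$. The points constructed so far form the core, of size $\kappa$. The hubs are the leaves of $K$ and the $4n$ new points.
\item[Legs.] Number the hubs $1,2,\dots$. At hub $j$ attach three zigzags, called legs, of lengths $\kappa+3j$, $\kappa+3j+1$ and $\kappa+3j+2$. The free end of a leg is its tip.
\end{description}
\end{definition}

All hubs and leg points are extreme, and all legs have different lengths. A point outside $K$ is comparable only with itself and the points adjacent to it in the tree. In particular $a_i$ and $b_i$ are incomparable. We call $(a_i,b_i)$ a \emph{port pair}. Put $d=|G|$, and let $o$ be the maximal point $b_1$.

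\subsection{The Simulating Frames}

\begin{definition}[Simulation]
For $M=(W,R_1,\dots,R_n)$, let $\Gamma(M)$ be the set $G\times W$, where $(s,w)\le(t,v)$ iff
\[
(s\le t\text{ and }w=v)\quad\text{or}\quad(s=a_i,\ t=b_i\text{ and }wR_iv\text{ for some }i).
\]
The sort of $(s,w)$ is $s$. We put $X_s=\{s\}\times W$. The fibres of $Y\subseteq\Gamma(M)$ are the sets $Y^s=\{w:(s,w)\in Y\}$. For $\fM=(M,\cP)$, the frame $\Gamma(\fM)$ is $\Gamma(M)$ with those upsets whose fibres all lie in $\cP$.
\end{definition}

Since each $a_i$ is minimal and each $b_i$ maximal, $\le$ is a partial order, and points of extreme sort are extreme. Boolean operations act fibre by fibre, and
\begin{equation}\label{eq:fibres}
(\dn Y)^s=\bigcup_{t\ge s}Y^t\cup\bigcup_{i:\,s=a_i}\lozenge_iY^{b_i},
\qquad
(\up Y)^t=\bigcup_{s\le t}Y^s\cup\bigcup_{i:\,t=b_i}\blacklozenge_iY^{a_i}.
\end{equation}
So $\Gamma(\fM)$ is indeed a frame. Also, $\Gamma$ commutes with disjoint unions, and any union of components of $\Gamma(M)$ has the form $\Gamma(M')$.

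\begin{lemma}\label{lem:refute}
Let $K_p=\{s\in K:\lab(s)\in\vartheta_P(p)\}$. In $\Gamma(\fM)$, the valuation $p\mapsto\up\bigcup_{s\in K_p}X_s$ refutes $\varphi$ at the root of every copy of $K$.
\end{lemma}
\begin{proof}
The valuation is admissible by \eqref{eq:fibres}. We show by induction on $\psi$ that, if $\psi$ has depth $j$, $s\in K$ and $|s|+j|P|<N$, then $(s,w)$ forces $\psi$ iff $\lab(s)$ does. The atomic case holds because $\lab$ is monotone. The cases of $\top,\bot,\wedge,\vee$ are immediate.

For $\to$ and $\excl$, the point $s$ is not a leaf. So every neighbour of $(s,w)$ has the form $(t,w)$ with $t\in K$. Moreover $|t|<|s|+|P|$, since $\lab$ is strictly monotone. Every neighbour of $\lab(s)$ is the label of a child of $s$ on the same side. Thus the labels above and below $s$ are exactly the points above and below $\lab(s)$, and the induction hypothesis applies. \qed
\end{proof}

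\begin{lemma}\label{lem:sorted}
Let $\cB$ be a Boolean algebra of subsets of $\Gamma(M)$ that is closed under $\up$ and $\dn$ and contains every $X_s$. Put $\cP=\{Q:\{o\}\times Q\in\cB\}$. Then $\fM=(M,\cP)$ is a tense frame, and the upsets in $\cB$ are exactly the admissible sets of $\Gamma(\fM)$.
\end{lemma}
\begin{proof}
If $s<t$ in $G$, then
\begin{equation}\label{eq:move}
\{t\}\times Q=X_t\cap\up(\{s\}\times Q),\qquad \{s\}\times Q=X_s\cap\dn(\{t\}\times Q).
\end{equation}
As $G$ is connected, $\{s\}\times Q\in\cB$ iff $Q\in\cP$, for every $s$. So $Y\in\cB$ iff all its fibres lie in $\cP$. Finally,
\begin{equation}\label{eq:cross}
\{a_i\}\times\lozenge_iQ=X_{a_i}\cap\dn(\{b_i\}\times Q),\quad
\{b_i\}\times\blacklozenge_iQ=X_{b_i}\cap\up(\{a_i\}\times Q),
\end{equation}
so $\cP$ is closed under the modalities. \qed
\end{proof}

\subsection{Rigidity Proof}

A \emph{morphism} of posets is a map $f$ with $f(\up x)=\up f(x)$ and $f(\dn x)=\dn f(x)$ for all $x$. The purpose of Definition~\ref{def:G} is that a morphism cannot confuse two sorts without collapsing a whole component to one or two points.

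\begin{theorem}[Rigidity]\label{thm:rigid}
Let $f:\Gamma(M)\to Z$ be a surjective morphism. If $f(x)=f(y)$ and the component of $f(x)$ has at least three points, then $x$ and $y$ have the same sort.
\end{theorem}
\begin{proof}
Restricting to that component and its preimage, we assume that $Z$ is connected and $|Z|\ge3$. We call a point of $\Gamma(M)$ a hub, core point or leg point according to its sort.

Every walk starting at $f(u)$ lifts to a walk starting at $u$. The map $f$ preserves minimality and maximality, and no point of $Z$ has both properties. So if $u$ is a leg point, the neighbours of $f(u)$ are exactly the images of the neighbours of $u$. List a leg of length $\ell$, followed by its hub, as $u_0,\dots,u_\ell$, and put $z_i=f(u_i)$. Then $z_0$ has the single neighbour $z_1$, and the set of neighbours of $z_i$ is $\{z_{i-1},z_{i+1}\}$ for $0<i<\ell$.

\smallskip\noindent\emph{Step 1: the graph $Z$ is not a path.}
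Suppose it is the path $0,1,\dots,m$, where $m\ge2$. The walk $z_0,z_1,\dots$ starts at an end and turns only at the ends. Hence $z_\ell\equiv\pm\ell\pmod m$. Apply this to the three legs of one hub, of lengths $\ell,\ell+1,\ell+2$. As $m\nmid 1$, we find that $m$ divides both $2\ell+1$ and $2\ell+3$. These numbers are coprime, a contradiction.

\smallskip\noindent\emph{Step 2: the points $z_0,\dots,z_\ell$ are distinct.}
We know that $z_0\ne z_1$. Let $z_0,\dots,z_i$ be distinct, where $0<i<\ell$. If $z_{i+1}=z_{i-1}$, then these points form a path with no further neighbours, contrary to Step~1. Also $z_{i+1}\ne z_i$. For $j<i-1$, the point $z_i$ is not a neighbour of $z_j$, so $z_{i+1}\ne z_j$. This proves the claim. Hence the image of a tip has degree $1$, and the image of any other leg point has degree $2$.

\smallskip\noindent\emph{Step 3: the image of a hub has degree at least $3$.}
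Take two of its legs, of lengths $\ell<\ell'$, with images $z_i$ and $z'_i$. Suppose that $z_{\ell-1}=z'_{\ell'-1}$. Following points of degree $2$ away from the hub gives $z_0=z'_{\ell'-\ell}$. But these points have degrees $1$ and $2$. So the three legs supply three different neighbours.

\smallskip\noindent\emph{Step 4: the theorem holds if $x$ is a hub.}
Take a leg of $x$, of length $\ell$. Lift $z_\ell,\dots,z_0$ to a walk $y=y_\ell,\dots,y_0$. By Steps~2 and~3, the points $y_0,\dots,y_{\ell-1}$ are distinct and none is a hub. When the hubs are deleted from the graph $\Gamma(M)$, each remaining component is a leg or lies within one copy of the core. Since $\ell>\kappa$, our $\ell$ points lie on one leg.

As $f(y_0)$ has degree $1$, the point $y_0$ is the tip of that leg. So the walk runs from the tip along the leg. As $f(y_\ell)$ has degree at least $3$, the point $y_\ell$ is its hub. Thus $y$ has a leg of length $\ell$, and this determines its sort.

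\smallskip\noindent\emph{Step 5: the theorem holds if $x$ is a core point.}
Call a set \emph{saturated} if it is the preimage of a subset of $Z$. Saturated sets are closed under intersection, $\up$ and $\dn$. By Step~4, $X_s$ is saturated for every hub $s$. We treat the other $s\in K$ by downward induction on $|s|$.

The children of $s$ come in pairs with equal labels. If such a pair $c,c'$ lies above $s$, then $\dn c\cap\dn c'=\dn s$, because $G$ is a di-tree. If the pair lies below $s$, then $\up c\cap\up c'=\up s$. If all the children lie above $s$, then $\lab(s)$ is minimal, so $\dn s=\{s\}$. The case where all lie below is dual. No point of $K$ belongs to a port pair. So in every case
\[
X_s=\bigcap_{c>s}\dn X_c\ \cap\ \bigcap_{c<s}\up X_c,
\]
where $c$ ranges over the children of $s$. Hence $X_s$ is saturated.

\smallskip\noindent\emph{Step 6: the theorem holds if $x$ is a leg point.}
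By Step~5, $y$ is a leg point too. Let $x=u_i$ lie on a leg of length $\ell$. Delete from $Z$ the points of degree at least $3$. The remaining component of $f(x)$ is the path $z_0,\dots,z_{\ell-1}$, and $z_0$ is its only point of degree $1$ in $Z$. So $f(x)$ determines $\ell$ and $i$, and these determine the sort. \qed
\end{proof}

\section{Soundness}\label{sec:sound}

\subsection{Proof Outline}

We want validity in $\fM$ and validity in $\Gamma(\fM)$ to be translatable into each other. One direction follows from \eqref{eq:fibres}. For the other, formulae must be able to refer to sorts. Compactness turns Theorem~\ref{thm:rigid} into terms that do so, uniformly in the frame and the valuation.

\subsection{Defining the Sorts}

Reserve atoms $\bar q=(q_s)_{s\in G}$. Let $\Three(\bar q)$ be a term that holds at $x$ iff at least three different truth assignments to $\bar q$ occur in $B_2(x)$. It is a finite union of terms $\Near^2t_1\cap\Near^2t_2\cap\Near^2t_3$.

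\begin{lemma}\label{lem:define}
For every $k$ there are terms $\sigma^k_s(\bar q)$, $s\in G$, that partition every frame under every valuation and have the following property. In every $\Gamma(M)$, under every valuation, a point of $\Near^k\Three$ belongs to $\sigma^k_s$ iff it has sort $s$.
\end{lemma}
\begin{proof}
Code a valuation of $\bar q$ on $\Gamma(M)$ by expanding $M$ with a unary predicate for each fibre of each atom. The codes form an elementary class. By \eqref{eq:fibres}, for each term $t(\bar q)$ and sort $s$, the statement $(s,w)\in t$ is first-order in $w$.

Fix $s\ne s'$. We claim that some term $t_{ss'}$ contains, in every model, all points of $\Near^k\Three$ of sort $s$ and none of sort $s'$. Suppose not. Then for every finite set $T$ of terms there are two such points, of sorts $s$ and $s'$, that agree on $T$. Otherwise, the union of the Boolean cells of $T$ realised by such points of sort $s$ would serve as $t_{ss'}$. By taking a disjoint union we can put the two points in one model. By compactness there is an $\omega$-saturated code with points $x,x'\in\Near^k\Three$, of sorts $s,s'$, that agree on all terms.

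Let $f(y)$ be the set of formulae in $\bar q$ forced at $y$, and order the image $Z$ by inclusion. The usual saturation argument \cite{brv} shows that $f$ is a morphism, as follows. It is monotone. Suppose that $f(y)\subseteq f(z)$, $\psi\in f(z)$ and $\chi\notin f(z)$. Then $y$ does not force $\psi\to\chi$, so some point above $y$ forces $\psi$ but not $\chi$. Taking conjunctions for $\psi$ and disjunctions for $\chi$, we see that the type of $z$ is finitely satisfiable above $y$. As there are finitely many sorts, saturation gives $y'\ge y$ with $f(y')=f(z)$. If $f(z)\subseteq f(y)$, argue in the same way from $\psi\excl\chi\in f(y)$.

Now $f(x)=f(x')$, and the component of $f(x)$ has at least three points because $x\in\Near^k\Three$. This contradicts Theorem~\ref{thm:rigid} and proves the claim.

The terms $\bigcap_{s'\ne s}t_{ss'}$ have the required property. To obtain a partition, list them, subtract the earlier ones from each, and add the remainder to the last. \qed
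\end{proof}

We write $\sigma_s$ for $\sigma_s^1$. The translations use only these finitely many fixed terms, so the appeal to compactness does not affect their computability.

\subsection{The Translations}

\begin{lemma}\label{lem:flat}
From a formula $\psi$ one can compute a tense formula $\psi^\flat$ such that, for all $\fM$, we have $\Gamma(\fM)\vDash\psi$ iff $\fM\vDash\psi^\flat$.
\end{lemma}
\begin{proof}
Read $\psi$ as a term and replace each atom $p$ by $\up p$. As $p$ ranges over the sets with all fibres in $\cP$, the set $\up p$ ranges over the admissible sets. Introduce a tense atom for each fibre of each $p$. By \eqref{eq:fibres}, every fibre of the term is given by a tense formula. Let $\psi^\flat$ be their conjunction. \qed
\end{proof}

\begin{lemma}\label{lem:sharp}
From a tense formula $\alpha$ one can compute $\alpha^\sharp\in\Gthree$ such that, for all $\fM$, we have $\Gamma(\fM)\vDash\alpha^\sharp$ iff $\fM\vDash\alpha$.
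\end{lemma}
\begin{proof}
Assume that $\alpha$ contains none of $\bar q$. For a tree edge $s<t$, put $T_{st}(u)=\sigma_t\cap\up u$ and $T_{ts}(u)=\sigma_s\cap\dn u$. For arbitrary $s,t$, let $T_{st}$ be the composite along the tree path from $s$ to $t$. Define terms by
\begin{gather*}
p^\circ=\sigma_o\cap p,\quad \top^\circ=\sigma_o,\quad (\neg\beta)^\circ=\sigma_o\setminus\beta^\circ,\quad (\beta\wedge\gamma)^\circ=\beta^\circ\cap\gamma^\circ,\\
(\lozenge_i\beta)^\circ=T_{a_io}\bigl(\sigma_{a_i}\cap\dn T_{ob_i}(\beta^\circ)\bigr),\quad
(\blacklozenge_i\beta)^\circ=T_{b_io}\bigl(\sigma_{b_i}\cap\up T_{oa_i}(\beta^\circ)\bigr).
\end{gather*}
Let $k$ be the depth of $\alpha^\circ$, and put
\[
\alpha^\sharp=[\,\sigma_o\setminus\Near^k(-\Three)\subseteq\alpha^\circ\,].
\]
On the two-point chain $\Three$ is empty, so $\alpha^\sharp\in\Gthree$.

Take a valuation $\vartheta$ in $\Gamma(\fM)$ and a point $x$ in the left side of the inclusion. Each $\sigma_s$ agrees with $X_s$ on $B_k(x)$, so $x=(o,w)$ for some $w$. By locality, \eqref{eq:move} and \eqref{eq:cross}, we have $x\in\alpha^\circ$ iff $w$ satisfies $\alpha$ under $p\mapsto\vartheta(p)^o$. Hence $\fM\vDash\alpha$ implies $\Gamma(\fM)\vDash\alpha^\sharp$.

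Conversely, let $p\mapsto Q_p$ refute $\alpha$ in $\fM$. Put $\vartheta(p)=\{o\}\times Q_p$ and $\vartheta(q_s)=\up X_s$. Any two distinct sorts can be named $s,t$ so that $s\not\le t$ and $(s,t)$ is not a port pair. Then $q_s$ separates $(s,w)$ from $(t,w)$. So $\Three$ holds everywhere, and $\vartheta$ refutes $\alpha^\sharp$. \qed
\end{proof}

\begin{definition}[Simulating logic]
For a tense logic $\Lambda$, put
\[
\Lambda^\sharp=\Gthree\cap\Log\{\Gamma(\fM):\fM\vDash\Lambda\}.
\]
\end{definition}

The two lemmas immediately give the following.

\begin{theorem}[Soundness]\label{thm:sound}
We have $\alpha\in\Lambda$ iff $\alpha^\sharp\in\Lambda^\sharp$. Also, $\psi\in\Lambda^\sharp$ iff $\psi\in\Gthree$ and $\psi^\flat\in\Lambda$.
\end{theorem}

In particular, if $\Lambda$ is the logic of a class $\mathcal K$ of tense frames, then
\begin{equation}\label{eq:class}
\Lambda^\sharp=\Gthree\cap\Log\{\Gamma(\fM):\fM\in\mathcal K\}.
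\end{equation}

\section{Completeness}\label{sec:complete}

\subsection{Proof Outline}

We must show that no other logics lie between the simulating ones. We give finitely many axioms whose connected differentiated frames, apart from those with at most two points, have local closures of the form $\Gamma(\fM)$. This yields an interval with top $\Gthree$. Distributivity and Lemma~\ref{lem:refute} then move the interval below $L$.

\subsection{The Logic $\Sim$ and Its Frames}

\begin{definition}[$\Sim$]
Let $\bar q'$ and $p$ be new atoms. $\Sim$ is the extension of $\BiInt$ by the formulae expressing the following inclusions, for $s,t\in G$.
\begin{description}
\item[(S1)] $\Near\Three(\bar q)\cap\Near\Three(\bar q')\cap\sigma_s(\bar q)\subseteq\sigma_s(\bar q')$.
\item[(S2)] $\Three\cap\sigma_s\subseteq\dn\sigma_t$ and $\Three\cap\sigma_t\subseteq\up\sigma_s$, if $s\le t$.
\item[(S3)] $\Three\cap\sigma_s\cap\dn(\sigma_t\cap p)\cap\dn(\sigma_t\setminus p)\subseteq\emptyset$ and\\
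$\Three\cap\sigma_t\cap\up(\sigma_s\cap p)\cap\up(\sigma_s\setminus p)\subseteq\emptyset$, if $s\le t$.
\item[(S4)] $\Three\cap\sigma_s\cap\dn\sigma_t\subseteq\emptyset$, if $s\not\le t$ and $(s,t)$ is not a port pair.
\end{description}
\end{definition}

By Lemma~\ref{lem:define}, the axioms are valid in every $\Gamma(\fM)$. They hold vacuously on the two-point chain. So $\Sim\subseteq\Lambda^\sharp\subseteq\Gthree$ for every $\Lambda$.

\begin{lemma}\label{lem:structure}
Let $(X,\cA)$ be a connected differentiated frame for $\Sim$ with $|X|\ge3$. Then $X$ is isomorphic to some $\Gamma(M)$, and the local closure of $(X,\cA)$ is $\Gamma(\fM)$ for some tense frame $\fM$ on $M$.
\end{lemma}
\begin{proof}
Each ball $B_2(x)$ has at least three points, and three admissible sets suffice to separate three points. So some valuation puts $x$ in $\Three$. Let the \emph{colour} of $x$ be the $s$ with $x\in\sigma_s$ under this valuation. By (S1), every valuation that puts $x$ in $\Near\Three$ gives the same colour. Hence a valuation that puts $x$ in $\Three$ gives the correct colours to all points comparable with $x$.

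Let $s\le t$. By (S2), (S3) and differentiation, each point of colour $s$ has exactly one point of colour $t$ above it, and each point of colour $t$ has exactly one of colour $s$ below it. So between these two colour classes, $\le$ is the graph of a bijection.

Let $W$ be the class of colour $o$. Compose the bijections along the unique tree path from $o$ to $s$, and call the image of $w\in W$ the point $(s,w)$. This identifies $X$ with $G\times W$. Because $G$ is a di-tree, $(s,w)\le(t,w)$ holds for every tree edge $s<t$. By transitivity it holds whenever $s\le t$. There are no other comparabilities from colour $s$ to such a colour $t$. By (S4), all remaining comparabilities belong to port pairs. So $X=\Gamma(M)$, where $wR_iv$ iff $(a_i,w)\le(b_i,v)$.

Finally, fix $x$ and a valuation with $x\in\Three$. By Lemma~\ref{lem:define}, $X_s$ agrees on $B_k(x)$ with the value of $\sigma^k_s$, which lies in $\cA^*$. Every ball is contained in some $B_k(x)$, so $X_s$ is locally admissible. Apply Lemma~\ref{lem:sorted} to the locally admissible sets. \qed
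\end{proof}

\subsection{Main Completeness Proof}

\begin{theorem}[Completeness]\label{thm:interval}
The map $\Lambda\mapsto\Lambda^\sharp$ is an isomorphism from $\Ext(\Kt_n)$ onto $[\Sim,\Gthree]$.
\end{theorem}
\begin{proof}
The map is monotone, and it reflects inclusion by Theorem~\ref{thm:sound}. Let $\Sim\subseteq J\subseteq\Gthree$, and let $\Lambda$ be the tense logic axiomatised by $\{\psi^\flat:\psi\in J\}$. By Lemma~\ref{lem:flat}, $\fM\vDash\Lambda$ iff $\Gamma(\fM)\vDash J$. So $J\subseteq\Lambda^\sharp$.

A formula $\psi\notin J$ fails in a connected differentiated frame for $J$. If this frame has at most two points, then $\psi\notin\Gthree$. Otherwise, by Lemmas~\ref{lem:local} and~\ref{lem:structure}, $\psi$ fails in some $\Gamma(\fM)$ that validates $J$. In both cases $\psi\notin\Lambda^\sharp$. \qed
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $L$ be proper and non-classical, and carry out the construction for any $\varphi\in L\setminus\BiInt$. Then $\Lambda\mapsto L\cap\Lambda^\sharp$ is an isomorphism from $\Ext(\Kt_n)$ onto $[L\cap\Sim,L]$. No interval with top $\BiInt$, $\Cl$ or $\Fml$ is isomorphic to $\Ext(\Kt_n)$.
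\end{theorem}
\begin{proof}
By Lemma~\ref{lem:G3}, $L\oplus\Sim$ lies in $[\Sim,\Gthree]$, so it is $\Lambda^\sharp$ for some $\Lambda$. It contains $\varphi$, so by Lemma~\ref{lem:refute} the logic $\Lambda$ has no non-empty frame. Hence $L\oplus\Sim=\Gthree$. By distributivity, $J\mapsto L\cap J$ is an isomorphism from $[\Sim,L\oplus\Sim]$ onto $[L\cap\Sim,L]$, with inverse $J'\mapsto J'\oplus\Sim$. Compose it with the map of Theorem~\ref{thm:interval}.

An interval with top $\BiInt$ has one element. By Lemma~\ref{lem:G3}, an interval with top $\Cl$ or $\Fml$ has at most one coatom. But $\Ext(\Kt_n)$ has at least two, one containing $\lozenge_1\top$ and one containing its negation. \qed
\end{proof}

\begin{corollary}[Self-similarity]
Every proper non-classical logic is the top of an interval isomorphic to $\Ext(\BiInt)$.
\end{corollary}
\begin{proof}
$\Ext(\BiInt)$ is isomorphic to the lattice of extensions of tense Grzegorczyk logic \cite{wolter,bc}. This is an interval of $\Ext(\Kt_1)$ that contains the top. \qed
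\end{proof}

\begin{example}
Let $L$ be the logic of all finite rooted trees and their order duals. It is non-classical. It is proper because it contains
\[
((p\excl q)\wedge(q\excl p))\to((p'\to q')\vee(q'\to p')),
\]
which fails at a point with two incomparable predecessors and two incomparable successors. Finite trees are complete for $\Int$, and their duals for $\DualInt$. So every logic below $L$ agrees with $\BiInt$ on the sequents that omit $\excl$, and on those that omit $\to$. The logics in this copy of $\Ext(\Kt_n)$ therefore differ only in how the two connectives interact.
\end{example}

\subsection{Transfer of Properties}

Keep $L$ and $\varphi$ as in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:fa}
If $L$ is finitely axiomatisable, then so is $L\cap\Sim$.
\end{lemma}
\begin{proof}
Write $L=\BiInt\oplus\lambda$, where $\varphi$ is a conjunct of $\lambda$. Write $\Sim=\BiInt\oplus\mu$, where $\mu$ shares no atom with $\lambda$. Let $\varphi'$ be the term obtained from $\varphi$ by substituting $\up\bigcup_{s\in K_p}\sigma_s^{d+r+1}$ for each atom $p$. Put
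\[
\theta=[\,\Three\subseteq\Near^d(-\varphi')\,].
\]
By Lemmas~\ref{lem:refute} and~\ref{lem:define} and locality, $\theta$ is valid in every $\Gamma(\fM)$. It also belongs to $\Gthree$. So $\theta\in\Kt_n^\sharp=\Sim$.

Say that a formula is \emph{valid at} a point if it holds there under all valuations. Consider the formulae $\chi$ for which there is an $m$ with this property: in any frame, if $\mu$ is valid throughout $B_m(y)$, then $\chi$ is valid at $y$. They include $\BiInt$ and $\mu$. They are closed under substitution and modus ponens, and under $\chi/\neg{\sim}\chi$ on increasing $m$ by $2$. So they include $\theta$. Fix an $m$ for $\theta$, and put
\[
\nu=[\,\Near^{m+d+1}(-\lambda)\subseteq\mu\,]\in L\cap\Sim.
\]

It suffices to show that a connected differentiated frame $(X,\cA)$ that validates $\nu$ but not $L$ validates $\Sim$. Since $L\subseteq\Gthree$, we have $|X|\ge3$. Let $Y$ be the non-empty set of points within distance $d$ of a point at which $\lambda$ is not valid. Let $y$ belong to $Y$ or have a neighbour in $Y$. By $\nu$, the formula $\mu$ is valid throughout $B_m(y)$, so $\theta$ is valid at $y$. Some valuation puts $y$ in $\Three$. Hence $\varphi$, and so $\lambda$, can be refuted within distance $d$ of $y$. Thus $y\in Y$. By connectedness $Y=X$, and $\mu$ is valid everywhere. \qed
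\end{proof}

\begin{theorem}[Transfer]\label{thm:transfer}
Consider any one of these properties: finite axiomatisability, decidability, Kripke completeness, the finite model property, tabularity. Suppose that the proper non-classical logic $L$ has it. Then a tense logic $\Lambda$ has it iff $L\cap\Lambda^\sharp$ does.
\end{theorem}
\begin{proof}
\emph{Finite axiomatisability.} The compact elements of $\Ext(\Kt_n)$ are the finitely axiomatisable logics. Those of $[L\cap\Sim,L]$ are the logics finitely axiomatisable over $L\cap\Sim$. Use Theorem~\ref{thm:main} and Lemma~\ref{lem:fa}.

\emph{Preservation of the other properties.} Decidability passes from $\Lambda$ to $\Lambda^\sharp$ by Theorem~\ref{thm:sound}, and the three semantic properties pass by \eqref{eq:class}. Each of the four is preserved by binary intersections.

\emph{Reflection of the other properties.} Put $\alpha^+=[\Near^d(-\varphi)\subseteq\alpha^\sharp]$, with the atoms of $\varphi$ renamed apart. Then $\alpha^+\in L$. By Lemmas~\ref{lem:refute} and~\ref{lem:sharp}, $\Gamma(\fM)\vDash\alpha^+$ iff $\fM\vDash\alpha$. Hence $\alpha\in\Lambda$ iff $\alpha^+\in L\cap\Lambda^\sharp$. So decidability is reflected.

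Now let $L\cap\Lambda^\sharp$ be the logic of a class of Kripke frames, which we may take to be connected. Those that validate $L$ validate every $\alpha^+$. Each of the others validates $\Sim$ by Lemma~\ref{lem:prime} and has at least three points. So it is some $\Gamma(M)$ by Lemma~\ref{lem:structure}. Therefore $\Lambda$ is the logic of these Kripke frames $M$. If the original frames are finite, or finite and finitely many, then so are these. \qed
\end{proof}

\section{Degrees of Incompleteness}\label{sec:blok}

Thomason \cite{thomason72} found a consistent tense logic with no Kripke frames, using the finite and cofinite subsets of $\omega$. We adapt his example and simulate it below $L$.

Take $n=2$. For a permutation $\pi$ of $\omega$, let $\fM_\pi$ be the tense frame on $\omega$ in which $R_1$ is $<$, $R_2$ is the graph of $\pi$, and the admissible sets are the finite and cofinite ones. In this frame $\langle*\rangle\alpha:=\alpha\vee\lozenge_1\alpha\vee\blacklozenge_1\alpha$ says that $\alpha$ holds somewhere. The formula $\eta_k:=\blacklozenge_1^k\top\wedge\neg\blacklozenge_1^{k+1}\top$ holds exactly at $k$.

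\begin{lemma}\label{lem:thomason}
If a non-empty tense frame $(M,\cP)$ validates $\Log(\fM_\pi)$, then $\cP$ is not a complete lattice.
\end{lemma}
\begin{proof}
Suppose that $Q,Q'$ are admissible in $\fM_\pi$ and $\lozenge_1Q=\lozenge_1Q'\ne\emptyset$. Then both are cofinite, or both are finite with the same maximum. So they intersect. Hence $\Log(\fM_\pi)$ contains
\begin{equation}\label{eq:th}
\neg\langle*\rangle\bigl((p\wedge p')\vee\neg(\lozenge_1p\leftrightarrow\lozenge_1p')\bigr)\to\neg\lozenge_1p.
\end{equation}
It also contains $\langle*\rangle\lozenge_1\eta_2$ and, for $j<k$, both $\neg(\eta_j\wedge\eta_k)$ and $\lozenge_1\eta_j\to\lozenge_1\eta_k$.

Suppose that $\cP$ is complete. Let $Q$ and $Q'$ be the joins in $\cP$ of the values of the $\eta_k$ for even and for odd $k$. They are disjoint, since meets distribute over joins in a complete Boolean algebra. The operator $\lozenge_1$ has the right adjoint $\neg\blacklozenge_1\neg$, so it preserves joins. Thus $\lozenge_1Q=\lozenge_1Q'\ne\emptyset$, which refutes \eqref{eq:th}. \qed
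\end{proof}

\begin{theorem}\label{thm:blok}
Every proper non-classical logic $L$ has $2^{\aleph_0}$ lower covers in $\Ext(\BiInt)$ that are valid in exactly the same complete bi-Heyting algebras as $L$.
\end{theorem}
\begin{proof}
Extend each $\Log(\fM_\pi)$ to a maximal consistent tense logic $\Lambda_\pi$. It contains $\langle*\rangle(\eta_k\wedge\lozenge_2\eta_j)$ if $\pi(k)=j$, and the negation of this formula otherwise. So the $\Lambda_\pi$ are distinct. By Theorem~\ref{thm:main}, the logics $L\cap\Lambda_\pi^\sharp$ are distinct lower covers of $L$.

Suppose that a complete algebra validates $L\cap\Lambda_\pi^\sharp$ but refutes some $\psi\in L$. Represent it by a differentiated frame $(X,\cA)$. Every component in which $\psi$ fails has at least three points, and validates $\Lambda_\pi^\sharp$ by Lemma~\ref{lem:prime}. Taking the atoms of $\psi$ disjoint from $\bar q$, choose a valuation under which $Y_0=\Three\setminus\psi$ is non-empty. Let $Y$ be the union of the components that meet $Y_0$. By Lemma~\ref{lem:structure}, the poset $Y$ is $\Gamma(M)$ for some non-empty $M$.

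Any two points of $\Gamma(\fM_\pi)$ are within distance $D=2d+1$. So by \eqref{eq:class},
\[
[\,\Near^{D+1}(p\setminus p')\subseteq\Near^D(p\setminus p')\,]\in\Lambda_\pi^\sharp.
\]
The set $Y_0$ is a finite union of differences of admissible sets. Hence $\Near^{D+1}Y_0=\Near^DY_0$, and so $Y=\Near^DY_0\in\cA^*$. As $Y\subseteq\Near^D\Three$, the points of $Y$ of sort $s$ form the set $Y\cap\sigma_s^D\in\cA^*$.

By Lemma~\ref{lem:sorted}, the restriction of $(X,\cA)$ to $Y$ is $\Gamma(\fM)$ for a tense frame $\fM=(M,\cP)$. It validates $\Lambda_\pi^\sharp$, so $\fM\vDash\Lambda_\pi$ by Theorem~\ref{thm:sound} and Lemma~\ref{lem:sharp}. Since $o$ is maximal, every subset of $X_o$ is an upset. So by Lemma~\ref{lem:terms}, $\cP$ is isomorphic to the principal ideal of $\cA$ below $X_o$. Thus $\cP$ is complete, contrary to Lemma~\ref{lem:thomason}. \qed
\end{proof}

Given a class $\mathcal C$ of bi-Heyting algebras, the \emph{$\mathcal C$-degree} of $L$ is the number of logics valid in exactly the same members of $\mathcal C$ as $L$.

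\begin{corollary}[Dichotomy]\label{cor:dich}
Let $\mathcal C$ be any class of complete bi-Heyting algebras that contains the finite ones. Then $\BiInt$, $\Cl$ and $\Fml$ have $\mathcal C$-degree $1$, and every other logic has $\mathcal C$-degree $2^{\aleph_0}$.
\end{corollary}
\begin{proof}
$\BiInt$ is the only logic valid in all finite algebras. By Lemma~\ref{lem:G3}, the one-point and two-point chains distinguish $\Cl$ and $\Fml$ from each other and from all other logics. The remaining logics are covered by Theorem~\ref{thm:blok}, and there are only $2^{\aleph_0}$ sets of formulae. \qed
\end{proof}

The algebras of Kripke frames give the degree of Kripke incompleteness. The finite algebras give the degree of the finite model property.

\section{Conclusions and Future Work}\label{sec:concl}

Implication and exclusion reproduce the whole lattice of tense logics immediately below every proper non-classical extension of $\BiInt$. Di-trees play two roles in the proof. Any refutation can be carried by one, and a di-tree has no cycles around which its copies could be twisted together.

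Three questions remain. First, is there a systematic way to turn a cut-free calculus for $\Lambda$ into one for $\Lambda^\sharp$, for instance with the variables of \cite{bg}? Second, the terms $\sigma_s$ come from compactness, and we do not know how small they can be made. Third, our construction uses partial orders. Which extensions of $\KtSFour$, whose frames may contain clusters, are tops of intervals isomorphic to $\Ext(\Kt_n)$?

\end{document}
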